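\documentclass[review]{elsarticle}
\usepackage{hyperref}
\usepackage{amssymb,mathtools,amsthm}
\biboptions{authoryear}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Next}{\operatorname{Next}}
\newcommand{\Sum}{\operatorname{Sum}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\begin{frontmatter}

\title{Time-consistent mean-variance policies in discounted Markov decision processes can be uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether any algorithm can restore time consistency to the discounted steady-state mean-variance criterion in Markov decision processes (MDPs). A Markov policy is time consistent if no state and epoch offers a profitable one-step deviation. Such policies always exist. We prove that they can all be uncomputable. For every rational discount factor and every positive rational risk-aversion parameter, there is a finite MDP, with rational transition probabilities and rewards in $\{-1,0,1\}$, in which no time-consistent policy is generated by a Turing machine, even if randomization is allowed. Moreover, no algorithm finds the first decision of a time-consistent policy in every finite MDP. The proof turns the recursions for the first two reward moments into a self-synchronizing clock, a counter machine and a self-repairing memory. If a small fixed gain from deviating is tolerated, periodic solutions exist and can be computed in polynomial space, but finding their first decision is PSPACE-hard. The results also hold for the classical variance of the total reward in terminating MDPs. A small example illustrates the mechanism.
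\end{abstract}

\end{frontmatter}

\section{Introduction}

An investor who follows the mean-variance rule of \cite{Markowitz1952} over several periods will generally want to abandon her own plan. Since \cite{Strotz1955}, two responses have been studied. She may commit to the plan that is best at the initial epoch. Or she may look for a \emph{time-consistent} policy, which she has no reason to leave at any state or epoch, given how she will act later. An institution that reviews its decisions every period needs the second kind of policy. In this paper, we ask whether such a policy can be computed in a finite Markov decision process (MDP).

We use the discounted steady-state variance, which measures the dispersion of rewards over the whole process. It goes back to \cite{Filar1989} and appears in reinforcement learning in \cite{Bisi2020}. \cite{Ma2022} identify the loss of time consistency as the obstacle to dynamic programming for this criterion. They fix an initial distribution, introduce a scalar pseudo mean, and obtain a locally convergent value iteration on the first two reward moments. \cite{XiaMa2023} search over the pseudo mean to find a global optimum in the average setting. The discounted policies of \cite{Ma2022} are commitments. They depend on the initial distribution, and solving the problem again at a later state can overturn them.

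For time-consistent policies, \cite{Basak2010} solve a mean-variance portfolio problem, and \cite{Bjork2014} develop a general theory around an extended Bellman equation. With a finite horizon this equation is solved backward; \cite{BayraktarHan2023} prove existence on general spaces. An infinite horizon gives the recursion no starting point. Randomized stationary equilibria still exist in discounted stochastic games \citep{Fink1964} and under quasi-hyperbolic discounting \citep{Jaskiewicz2021}. For mean-variance stopping, however, \cite{Bayraktar2019} show that stationary equilibria can fail to exist and that randomized stopping does not help. On the computational side, \cite{Gan2023} prove EXPTIME-hardness for equilibria under a time-varying discount factor.

These works leave open what happens once a mean-variance policy may depend on time. The model is finite and stationary, and each decision rule acts on the two moments as a contraction. One might therefore expect a periodic solution, or at least one that a suitable value iteration could find. We show that neither need exist. For every rational discount factor $\alpha\in(0,1)$ and rational risk aversion $\beta>0$, we prove the following.
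\begin{enumerate}
\item There is a single finite MDP with rational data that has time-consistent Markov policies, none of which is computable (Theorem~\ref{thm:main}).
\item No algorithm, given a finite MDP and a state, returns an initial action of a time-consistent policy (Theorem~\ref{thm:first}).
\item If a deviation may gain a sufficiently small constant $\epsilon$, finding the initial action is PSPACE-hard, and polynomial space suffices (Theorem~\ref{thm:approx}).
\end{enumerate}
By comparison, an optimal commitment is stationary, and a grid of $O(1+\sqrt{\beta/\epsilon})$ pseudo means approximates it within $\epsilon$ for rewards in $[-1,1]$. To our knowledge, even a finite MDP without an eventually periodic time-consistent mean-variance policy was not known.

Our construction borrows from computability theory. Forcing a computation without an initial configuration is the idea of \cite{Hooper1966}. Inseparable sets produce the nonrecursive tilings of \cite{Hanf1974} and \cite{Myers1974}; see also \cite{Jeandel2012}. Our clock is a Toeplitz sequence \citep{Jacobs1969}. Encoding words as numbers is standard for probabilistic automata \citep{Paz1971}, and \cite{Blondel2001} simulate counter machines by piecewise affine maps. Two difficulties are particular to our setting. Every update is a contraction, so stored information fades. Also, no configuration can be forbidden, since a best action always exists. We recover faded information by exact cancellation between two time scales, and we repair wrong configurations instead of forbidding them.

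Section~2 defines time consistency and proves existence. Section~3 gives the construction and the three theorems. Section~4 works out a small example, and Section~5 concludes.

\section{Problem formulation}

Consider an MDP $\mathcal M=\langle S,A,r,p,\alpha\rangle$ with finite state space $S$, finite action sets $A(x)$, rewards $r(x,a)$, transition probabilities $p(y\mid x,a)$ and discount factor $\alpha\in(0,1)$. All data, including the risk-aversion parameter $\beta>0$, are rational. Epochs are indexed by $\mathbb N=\{0,1,\dots\}$. A \emph{policy} is a sequence $(d_0,d_1,\dots)$ in which $d_t(x)$ is a distribution on $A(x)$. Thus policies are Markov and may be randomized and nonstationary. We write $D$ for the finite set of deterministic decision rules.

Let $R_t$ be the reward at epoch $t$. For the process started in $x$ at epoch $t$, the discounted mean and second moment are
\[
v_t(x)=(1-\alpha)\,\mathbb E\Big\{\sum_{k\ge0}\alpha^kR_{t+k}\Big\},\qquad
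w_t(x)=(1-\alpha)\,\mathbb E\Big\{\sum_{k\ge0}\alpha^kR_{t+k}^2\Big\}.
\]
The criterion of \cite{Ma2022}, evaluated there, is
\[
\xi_t(x)=\Phi(v_t(x),w_t(x)),\qquad \Phi(v,w)=v-\beta(w-v^2).
\]
Taking action $a$ once and then returning to the policy gives the moments
\begin{equation}\label{eq:moments}
\begin{aligned}
v_t(x,a)&=(1-\alpha)r(x,a)+\alpha\textstyle\sum_y p(y\mid x,a)v_{t+1}(y),\\
w_t(x,a)&=(1-\alpha)r(x,a)^2+\alpha\textstyle\sum_y p(y\mid x,a)w_{t+1}(y).
\end{aligned}
\end{equation}
Extend both linearly to distributions $\nu$ on $A(x)$, and put $\xi_t(x,\nu)=\Phi(v_t(x,\nu),w_t(x,\nu))$. The following is the equilibrium notion of \cite{Bjork2014}, with randomization allowed.

\begin{definition}[Time consistency]
A policy is \emph{$\epsilon$-time consistent} if $\xi_t(x)\ge\xi_t(x,\nu)-\epsilon$ for all $t$, $x$ and $\nu$. It is \emph{time consistent} if this holds with $\epsilon=0$.
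\end{definition}

\begin{remark}[Relation to the pseudo mean]
We have $\Phi(v,w)=\max_\lambda\{v-\beta(w-2\lambda v+\lambda^2)\}$. Time consistency therefore amounts to the two-moment update of \cite{Ma2022}, with the pseudo mean $\lambda$ optimized anew at every state and epoch.
\end{remark}

Expanding the square in $\Phi$ gives
\begin{equation}\label{eq:mix}
\xi_t(x,\nu)=\sum_a\nu(a)\xi_t(x,a)-\beta\sum_a\nu(a)\big[v_t(x,a)-v_t(x,\nu)\big]^2 .
\end{equation}
So it suffices to check deviations to single actions. Moreover, a time-consistent policy can randomize only among best actions that have equal means.

\begin{lemma}[Existence]\label{lem:exist}
Every finite MDP has a deterministic time-consistent policy.
\end{lemma}
\begin{proof}
For each $n$, consider the policies in $D^{\mathbb N}$ that satisfy the defining inequalities at all epochs $t<n$. This set is nonempty: fix the rules from epoch $n$ on, and choose $d_{n-1},\dots,d_0$ in turn. It is closed in the product topology, because the rules after epoch $t+k$ affect $v_t$ and $w_t$ by $O(\alpha^k)$. These sets are nested and $D^{\mathbb N}$ is compact, so they have a common point.
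\end{proof}

A policy is \emph{computable} if a Turing machine can approximate $d_t(x)$ to any given precision from $t$ and $x$. Let $B_+$ and $B_-$ be the sets of $e\in\mathbb N$ such that the $e$-th Turing machine, on input $e$, halts with output $1$ and $0$, respectively. A \emph{separator} is a set that contains $B_+$ and is disjoint from $B_-$. No separator is computable. Indeed, a machine computing the indicator of its complement would err on its own index.

\section{Uncomputability of time-consistent policies}

Fix $\alpha$ and $\beta$. We first show that time consistency can enforce sign conditions on a sequence of letters. We then use such conditions to build a clock, to run a counter machine, and to store a separator. The last subsection treats approximate time consistency.

\subsection{Sign systems and their realization}

The MDPs that we construct have three absorbing states, with rewards $1$, $-1$ and $0$. All other states have reward $0$. Put
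\[
g=v/\beta-w+\alpha/4,
\]
with the same arguments as $v$ and $w$. Actions are then ranked by their \emph{score} $g+v^2=\xi/\beta+\alpha/4$. Under every policy, $|v|\le1$ and $|g|\le1+1/\beta$.

\begin{lemma}[Programmable actions]\label{lem:action}
There is a rational $\kappa\in(0,1/2)$, depending only on $\alpha$ and $\beta$, with the following property. Take a rational \emph{shift} $u$, \emph{bonus} $c$ and \emph{weights} $\omega(y)\ge0$ on the nonabsorbing states, with $|u|$, $|c|$ and $\sum_y\omega(y)$ at most $\kappa$. Then there is an action $a$ with rational transition probabilities such that, under every policy,
\begin{equation}\label{eq:action}
v_t(x,a)=u+\sum_y\omega(y)v_{t+1}(y),\qquad
g_t(x,a)=c-u^2+\sum_y\omega(y)g_{t+1}(y).
\end{equation}
\end{lemma}
\begin{proof}
Let $w^\circ=\frac\alpha4(1-\sum_y\omega(y))+u/\beta+u^2-c$. For small $\kappa$ we have $|u|\le w^\circ\le\alpha/2$ and $\sum_y\omega(y)\le\alpha/2$. Move to $y$ with probability $\omega(y)/\alpha$, to the absorbing state with reward $\pm1$ with probability $(w^\circ\pm u)/(2\alpha)$, and otherwise to the absorbing state with reward $0$. By \eqref{eq:moments}, the first identity holds and $w_t(x,a)=w^\circ+\sum_y\omega(y)w_{t+1}(y)$. The second identity follows.
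\end{proof}

Shifts, bonuses and weights that we do not mention are zero. Let $\Sigma=\{-1,1\}^J$ be an alphabet, and write $s_{>t}=s_{t+1}s_{t+2}\cdots$ for a tail of a sequence of letters.

\begin{definition}[Filters and sign systems]
A \emph{filter} assigns to each sequence $s=s_1s_2\cdots$ a power series $F(s)\in\mathbb Z[[\rho]]$, and is one coordinate of the solution of a finite system
\begin{equation}\label{eq:filter}
\mathbf z(\sigma s)=\mathbf M_\sigma\mathbf z(s)+\mathbf b_\sigma,\qquad\sigma\in\Sigma,
\end{equation}
where $\mathbf M_\sigma$ and $\mathbf b_\sigma$ have entries in $\rho\,\mathbb Z[\rho]$. A \emph{sign system} consists of $J$ filters $F_1,\dots,F_J$, called \emph{tests}. For a given small $\rho>0$, a \emph{solution} is a sequence $s_0s_1\cdots$ with
\[
s_t(j)\,F_j(s_{>t})\ge0\qquad\text{for all }t\text{ and }j.
\]
\end{definition}

The system \eqref{eq:filter} has a unique formal solution. For small $\rho$, it converges absolutely and uniformly in $s$. In a solution of a sign system, the letter $s_t$ records the sign of every test that is nonzero at $s_{>t}$. A test that vanishes imposes no condition.

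\begin{lemma}[Realization]\label{lem:real}
Given a sign system and a sufficiently small rational $\rho>0$, one can construct an MDP with states $x_1,\dots,x_J$, each with actions $\pm1$, such that every time-consistent policy is deterministic and $s_t=(d_{2t}(x_j))_{j\le J}$ is a solution. The MDP and the bound on $\rho$ are computable from the data.
\end{lemma}
\begin{proof}
Combine the tests into one system \eqref{eq:filter} whose first $J$ coordinates are $F_1,\dots,F_J$. Take a small rational $\theta>0$ and $\rho\le\theta^2$. For each coordinate $i$, introduce two \emph{registers} $y_i^\pm$ and two \emph{relays} $\bar y_i^\pm$. The actions are as follows.
\begin{itemize}
\item At $x_j$, action $+1$ has weight $\theta$ on $y_j^+$. Action $-1$ has weight $\theta$ on $y_j^-$ and shift $\kappa$.
\item The relay $\bar y_i^\pm$ has one action, with weight $\kappa$ on $y_i^\pm$.
\item The register $y_i^\pm$ has one action for each $\sigma\in\Sigma$. It has weight $\theta$ on each $x_j$ with $\sigma(j)=1$. For each $l$, it has weight $|\mathbf M_\sigma(i,l)|/\kappa$ on $\bar y_l^\pm$ if $\mathbf M_\sigma(i,l)\ge0$, and on $\bar y_l^\mp$ otherwise. Its bonus is $\frac12\theta\kappa^2\,|\{j:\sigma(j)=1\}|\pm\frac12\mathbf b_\sigma(i)$.
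\end{itemize}
Lemma~\ref{lem:action} applies when $\theta$ is small. The constants in $O(\cdot)$ below are computable from $\alpha$, $\beta$ and the sign system.

Consider a time-consistent policy. The two actions at $x_j$ have means that differ by at least $\kappa-2\theta>0$, so \eqref{eq:mix} excludes randomization there. Also, $g_t(x_j)$ is $O(\theta)$ if $d_t(x_j)=1$, and $-\kappa^2+O(\theta)$ otherwise. At a register and epoch $t$, the score of $\sigma$ is therefore
\[
\tfrac12\theta\kappa^2\sum_{j:\,\sigma(j)=1}d_{t+1}(x_j)+O(\theta^2).
\]
For small $\theta$, its unique maximizer is $\sigma=(d_{t+1}(x_j))_j$. All registers take this action, and the policy is deterministic.

The chosen action at a register has no shift. It puts weight only on relays and on states $x_j$ that will take action $+1$, and these have no shift either. Hence the supremum $V$ of $|v_t(y)|$ over all registers and epochs satisfies $V\le\kappa^2V$. Thus $V=0$.

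Put $\mathbf z_t(i)=g_t(y_i^+)-g_t(y_i^-)$. The contributions of the states $x_j$ cancel in this difference, so \eqref{eq:action} gives
\[
\mathbf z_{2t-1}=\mathbf M_{s_t}\mathbf z_{2t+1}+\mathbf b_{s_t},\qquad t\ge1.
\]
The vectors are bounded and $\|\mathbf M_\sigma\|_\infty<1$, so $\mathbf z_{2t+1}=\mathbf z(s_{>t})$. Since $V=0$, the score of action $\pm1$ at $x_j$ and epoch $2t$ is exactly $\theta g_{2t+1}(y_j^\pm)$. The score of $+1$ minus that of $-1$ is thus $\theta F_j(s_{>t})$, which proves the claim.
\end{proof}

We need a supply of filters. A function $G$ on finite words is \emph{recognizable} if $G(s_1\cdots s_k)=\mathbf a^T\mathbf N_{s_1}\cdots\mathbf N_{s_k}\mathbf h$ for integer matrices and vectors. Integer outputs of finite automata are recognizable. So are running sums of such outputs, by adding one coordinate. Sums and products of recognizable functions are recognizable, by direct sums and Kronecker products.

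\begin{lemma}[Building filters]\label{lem:closure}
Integer linear combinations of filters are filters. If $G$ is recognizable, $m\ge1$ is an integer, and $F$ is a filter or the constant $1$, then
\[
\sum_{k\ge1}\rho^{mk}\,G(s_1\cdots s_k)\,F(s_{>k})
\]
is a filter.
\end{lemma}
\begin{proof}
For the first claim, combine the systems and add the linear combination as a coordinate. For the second, the vector $\mathbf y(s)=\sum_{k\ge1}\rho^{mk}\mathbf N_{s_1}\cdots\mathbf N_{s_k}\mathbf h\,F(s_{>k})$ satisfies $\mathbf y(\sigma s)=\rho^m\mathbf N_\sigma(\mathbf hF(s)+\mathbf y(s))$. The required series is $\mathbf a^T\mathbf y$.
\end{proof}

Put $\gamma=\rho^6$. For $q\in\{1,2,3\}$, both $\sum_k\gamma^kG(s_1\cdots s_{qk})$ and $\sum_k\gamma^{5k}G(s_1\cdots s_{qk})$ are filters. To see this, multiply $G$ by the indicator that the length is divisible by $q$, and take $m=6/q$ or $m=30/q$.

We determine signs by the following estimate. If $L\ge1$ and $\gamma\le1/(4L)$, then
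\begin{equation}\label{eq:sign}
c_K\ne0,\quad |c_{K+j}|\le L(1+j)|c_K|\ \ (j\ge1)
\quad\Longrightarrow\quad
\sgn\sum_{k\ge K}c_k\gamma^k=\sgn c_K,
\end{equation}
because $\sum_{j\ge1}L(1+j)\gamma^j\le8/9$. This covers every nonzero series with bounded integer coefficients. In each sign system below, one computable constant $L$ serves for all uses of \eqref{eq:sign}, and we take $\rho$ small accordingly.

A \emph{field} is a function $f$ on $\Sigma$, and we write $f_t=f(s_t)$. We reserve one coordinate of the letter for each test. Fields are defined from these coordinates, and tests are then defined from fields. The definitions are therefore not circular.

\subsection{A self-synchronizing clock}

The clock is a field $\tau$ with values in $\{1,2,3,4\}$. We call $\tau_t$ the \emph{type} of time $t$.

\begin{lemma}[Clock]\label{lem:clock}
There are tests and a field $\tau$ with the following property in every solution. There are nested sets $T_n=t_n+5^n\mathbb N$, with $0\le t_n<5^n$, such that
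\begin{equation}\label{eq:clock}
t\equiv t_{n+1}+\tau_t5^n\pmod{5^{n+1}}\qquad\text{for }t\in T_n\setminus T_{n+1}.
\end{equation}
The numbers $t_n$ can be computed from the solution.
\end{lemma}
\begin{proof}
For a sequence $\tau_1\tau_2\cdots$, define
\[
\hat\tau=1\,2\,3\,4\,\tau_1\;1\,2\,3\,4\,\tau_2\;1\,2\,3\,4\,\tau_3\cdots .
\]
Let $\delta_k(\tau)\in\{-1,0,1\}^{12}$ have the entries $\ind{\tau_{qk}=i}-\ind{\hat\tau_{qk}=i}$, for $1\le q\le3$ and $1\le i\le4$. Each coordinate of $\sum_k\gamma^k\delta_k$ is a filter, since
\[
\sum_k\gamma^k\ind{\hat\tau_{qk}=i}
=\sum_k\gamma^k\ind{qk\equiv i\ (\mathrm{mod}\ 5)}+\sum_k\gamma^{5k}\ind{\tau_{qk}=i}.
\]
Two distinct nonzero vectors in $\{-1,0,1\}^{12}$ are not positive multiples of each other. So some integer linear form has opposite signs on them and vanishes on no nonzero vector of this set. Choose one such form for each pair, and apply these forms to $\sum_k\gamma^k\delta_k$ to obtain the tests. By \eqref{eq:sign}, the letter $s_t$ determines the first nonzero vector $\delta^*(\tau_{>t})$ among the $\delta_k(\tau_{>t})$, whenever there is one. We can thus define the field $\tau$ to enforce
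\begin{equation}\label{eq:rule}
\tau_t=\Psi(\delta^*(\tau_{>t}))\quad\text{whenever }\delta^*(\tau_{>t})\text{ exists},
\end{equation}
for any function $\Psi$ that we choose.

Consider the window $W_t=(\tau_{t+1},\tau_{t+2},\tau_{t+3})$. If $W_t\ne(1,2,3)$, then $\delta^*=\delta_1$, and this vector determines $W_t$. Choose $\Psi$ so that in this case $\tau_t$ is given by the first applicable line of
\[
\tau_t=\begin{cases}
4,&W_t=(*,1,2),\\
2,&W_t=(3,*,*),\\
1,&W_t=(2,3,*),\\
3,&\text{otherwise},
\end{cases}
\]
where $*$ is arbitrary. On all other vectors, set $\Psi=1$. As $t$ decreases, a window $(1,2,3)$ evolves as
\[
(1,2,3)\to(*,1,2)\to(4,*,1)\to(3,4,*)\to(2,3,4)\to(1,2,3).
\]
Every other window enters this cycle within three steps. Indeed, a window covered by the first line is on the cycle, and the third line produces $(1,2,3)$. The second line leads to the third, and the fourth leads to the first or the second.

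It follows that $W_t=(1,2,3)$ for arbitrarily large $t$, and that the cycle is followed at all earlier times. So the times with $W_t=(1,2,3)$ form one residue class $T_1=t_1+5\mathbb N$, and $\tau_t\equiv t-t_1\pmod5$ outside it. This is \eqref{eq:clock} for $n=0$, and $t_1$ is found by inspecting five windows.

Now put $\tau'_j=\tau_{t_1+5j}$. For $t=t_1+5j$ we have $\tau_{>t}=\widehat{\tau'_{>j}}$. Since $1$, $2$ and $3$ are coprime to $5$, this gives
\[
\delta_k(\tau_{>t})=0\quad(5\nmid k),\qquad \delta_{5k}(\tau_{>t})=\delta_k(\tau'_{>j}).
\]
Hence $\tau'$ also obeys \eqref{eq:rule}. Repeating the argument gives $T_2,T_3,\dots$.
\end{proof}

A time in $T_n\setminus T_{n+1}$ has \emph{level} $n$. At most one time lies in all the $T_n$; we call it \emph{exceptional}. By \eqref{eq:clock},
\begin{equation}\label{eq:levels}
t\in T_n,\ \ i<n,\ \ 5\nmid j
\quad\Longrightarrow\quad
t+5^ij\text{ has level }i\text{ and type }j\bmod5.
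\end{equation}
A \emph{cell} is a nonexceptional time of type $1$ or $4$. Each level has infinitely many cells. If $t$ is a cell of level $n$, the next cell of that level is $t'=t+3\cdot5^n$ for type $1$, and $t'=t+2\cdot5^n$ for type $4$. Let the field $\chi$ be $1$ for type $4$ and $-1$ otherwise.

\subsection{Computation along the levels}

A cell of level $n$ must read data at distance about $5^n$, although nearer letters have far larger weights. We cancel the nearer letters by reading the future at two speeds. For an integer field $f$ and a sequence $s_1s_2\cdots$, put
\begin{gather*}
P_k=\ind{\tau_{2k}=1},\qquad Q_k=\ind{\tau_{3k}=4},\\
U_k=\sum_{1\le l<k}(-1)^{l+1}P_lf_{2l},\qquad V_k=\sum_{1\le l<k}(-1)^{l+1}Q_lf_{3l},\\
\Next_f=\sum_{k\ge1}\gamma^k(P_kf_{2k}-Q_kf_{3k}),\qquad
\Sum_f=\sum_{k\ge1}\gamma^k(P_kU_k-Q_kV_k).
\end{gather*}
Both series are filters by Lemma~\ref{lem:closure}. We write $\Next_1$ for the case $f\equiv1$.

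\begin{lemma}[Reading]\label{lem:read}
Let $t$ be a cell of level $n$. Suppose that, for each $i<n$, the field $f$ has a single value $f^{(i)}$ on all cells of level $i$ after $t$. Then the following hold at $s_{>t}$.
\begin{enumerate}
\item[(a)] If $f_{t'}\ne0$, the leading term of $\Next_f$ is $\chi_tf_{t'}\gamma^{5^n}$, and it determines the sign.
\item[(b)] For every odd integer $o$, the series $2\Sum_f+o\Next_1$ has the sign of $\chi_t\big(2\sum_{i<n}f^{(i)}+o\big)$.
\end{enumerate}
The bound required on $\gamma$ depends only on $\|f\|_\infty$.
\end{lemma}
\begin{proof}
Let $K=5^n$. For $k<K$, write $k=5^ij$ with $5\nmid j$. By \eqref{eq:levels}, the times $t+2k$ and $t+3k$ have level $i$, and their types are $2j$ and $3j$ modulo $5$. Hence $P_k=Q_k=\ind{j\equiv3\ (\mathrm{mod}\ 5)}$. When this indicator is $1$, both times are cells and carry the value $f^{(i)}$. So all coefficients below $K$ vanish, and $U_K=V_K$.

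For fixed $i<n$, there are $5^{n-i-1}$ integers $1\le j<5^{n-i}$ congruent to $3$ modulo $5$. This count is odd, and their parities alternate, beginning with an odd integer. The signs $(-1)^{5^ij+1}$ therefore add up to $1$. Thus $U_K=\sum_{i<n}f^{(i)}$.

At $k=K$, \eqref{eq:clock} gives $(P_K,Q_K)=(1,0)$ for type $4$ and $(0,1)$ for type $1$. This yields the stated leading coefficients. In (a), the coefficients are bounded. In (b), the leading coefficient $c_K$ is odd, and $|c_{K+j}|\le2|c_K|+4j\|f\|_\infty$. So \eqref{eq:sign} applies with $L=4\max\{1,\|f\|_\infty\}$.
\end{proof}

With the two tests $o=\pm1$, the letter at a cell \emph{reports} whether $\sum_{i<n}f^{(i)}$ is positive, zero or negative. If $f$ has values $\pm1$, the test $\Next_f$ lets it report $f_{t'}$. Reports are fields, defined at every letter. We rely on them only under the hypothesis of Lemma~\ref{lem:read}.

Counter machines can simulate Turing machines \citep{Minsky1967}. Encode the configuration of a counter machine at step $n$ as an integer vector $\mathbf C_n$. It has one coordinate for each counter and one indicator for each control state other than the initial state. With all counters initially zero, the run has the form
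\[
\mathbf C_0=\mathbf 0,\qquad \mathbf C_{n+1}=\mathbf C_n+\Gamma(\sgn\mathbf C_n),
\]
where $\Gamma$ is a finite table with entries in $\{-1,0,1\}$. Introduce a vector field $\Delta\mathbf C$. Use the tests of Lemma~\ref{lem:read}(b) for each of its coordinates, and define $\Delta\mathbf C$ to be $\Gamma$ applied to the reported signs.

\begin{lemma}[Forced computation]\label{lem:machine}
In every solution, every cell of level $n$ reports $\sgn\mathbf C_n$ and has $\Delta\mathbf C=\mathbf C_{n+1}-\mathbf C_n$. In particular, it reports the control state at step $n$.
\end{lemma}
\begin{proof}
Use induction on $n$. The increments at the lower levels are constant on cells and add up to $\mathbf C_n$. Lemma~\ref{lem:read}(b) shows that the reports are correct.
\end{proof}

\begin{theorem}[The first decision cannot be found]\label{thm:first}
Fix rational $\alpha\in(0,1)$ and $\beta>0$. No algorithm, given a finite MDP and a state $x$, always returns an action that some time-consistent policy uses at $x$ and epoch $0$. This holds even for rewards in $\{-1,0,1\}$.
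\end{theorem}
\begin{proof}
Given $e$, take a counter machine that simulates the $e$-th Turing machine on input $e$. If it finds that $e\in B_b$, where $b=\pm1$, it enters a control state $q_b$ and stays there. Otherwise it never enters $q_+$ or $q_-$. Let the field $\phi$ be $b$ at letters of type $1$ or $4$ that report $q_b$, and $0$ at all other letters.

Add a last test $F_J=\sum_k\gamma^kG(s_1\cdots s_k)$. Here $G=\phi_1+\dots+\phi_k$ if $\phi_k$ is the third nonzero term of this sum, and $G=0$ otherwise. A finite automaton computes $G$.

Suppose $e\in B_b$. By Lemma~\ref{lem:machine}, in every solution $\phi_t=b$ infinitely often, and $\phi_t=-b$ can occur only at the exceptional time. Hence $F_J(s_{>0})$ has sign $b$. In the MDP of Lemma~\ref{lem:real}, which is computable from $e$, every time-consistent policy therefore has $d_0(x_J)=b$. An algorithm as in the statement would return an action for every $e$. The set of $e$ for which it returns $+1$ would be a computable separator.
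\end{proof}

\subsection{A self-repairing memory}

We now force one MDP to store an entire separator. Each level will hold a bit, copied from cell to cell. The machine checks these bits and raises a flag when one is wrong. The flag overwrites that bit. Two properties are essential. A flag never writes a wrong value, and a level stops raising flags once the bits below it are correct.

We use a counter machine with designated counters $I,E,N$ and designated control states $\textsc{read}$, $\textsc{add}$, $\textsc{call}_+$ and $\textsc{call}_-$. It runs through stages $j=0,1,\dots$. Apart from bookkeeping steps in other control states, stage $j$ consists of the following.
\begin{enumerate}
\item One $\textsc{read}$ step, at which $I=j$. Let $n_j$ be the index of this step.
\item Exactly $2^j$ $\textsc{add}$ steps.
\item One $\textsc{call}_b$ step, at which $E=e$ and $N=m$, for each triple $(e,b,m)$ with these properties: $e\le j$; the $e$-th machine shows within $j$ steps that $e\in B_b$; $0\le m<2^{j+1}$; and the coefficient of $2^e$ in the binary expansion of $m$ is not $(1+b)/2$.
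\end{enumerate}
This schedule is computable and does not depend on the stored bits. Lemma~\ref{lem:machine} therefore applies to it. We write $\Delta I$, $\Delta E$ and $\Delta N$ for the corresponding coordinates of $\Delta\mathbf C$.

From now on, we consider only times after the exceptional time, if there is one. There are four further fields: a bit $\ell\in\{-1,1\}$, increments $\Delta H$ and $\Delta Z$, and a flag $\phi\in\{-1,0,1\}$. The counter $H$ will hold the last bit read, and $Z$ will collect the bits as a binary number. Add the reading tests for $\Delta H$, for $\Delta Z-\Delta N$ and for $\ell$. They give reports that we denote by ``$H>0$'', ``$Z=N$'' and ``$\ell_{t'}$''.

At letters of type $1$ or $4$, set
\begin{align*}
\Delta H&=\ind{\ell=1}-\ind{H>0}&&\text{in state }\textsc{read},\\
\Delta Z&=\ind{H>0}&&\text{in state }\textsc{add},\\
\phi&=b\cdot\ind{Z=N}&&\text{in state }\textsc{call}_b.
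\end{align*}
In all other cases these three fields are zero. A time is \emph{flagged} if $\phi_t\ne0$. Every flagged time is a cell, and its level is the index of a $\textsc{call}_{\phi_t}$ step.

A cell $t$ of level $n$ is \emph{overwritten} if all of the following hold:
\begin{itemize}
\item it has type $4$, and step $n$ is a $\textsc{read}$ step;
\item the first flagged time after $t$ is $t^*=t+5^n$;
\item $\mathbf C_{n^*}(E)=\mathbf C_n(I)$, where $n^*$ is the level of $t^*$.
\end{itemize}

\begin{lemma}[Addressing]\label{lem:address}
With five more tests, the letter at any cell $t$ determines whether $t$ is overwritten and, if so, the value $\phi_{t^*}$. No assumption on $\ell$, $\Delta H$ or $\Delta Z$ is needed.
\end{lemma}
\begin{proof}
The first condition is already reported, so let $t$ have type $4$ and put $K=5^n$. Let $k^*\le\infty$ be the distance to the first flagged time after $t$, and let $Y=\sum_k\gamma^k|\phi_k|$. By Lemma~\ref{lem:read}(a), $\Next_1$ has leading term $\gamma^K$. Hence the tests $2Y-\Next_1$ and $Y-2\Next_1$ are both nonzero. The first is positive exactly when $k^*\le K$, and the second exactly when $k^*<K$. Together they decide the second condition. When it holds, the test $\sum_k\gamma^k\phi_k$ has sign $\phi_{t^*}$.

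For the third condition, let $G_k$ indicate that $k$ is the first flagged position, and put
\[
I_k=\sum_{1\le l<k}(-1)^{l+1}\ind{\tau_l=1}\,\Delta I_l .
\]
For $o=\pm1$, use the test
\begin{equation}\label{eq:address}
\sum_{k\ge1}\gamma^kG_k\,\chi_k\,\big[2\Sum_{\Delta E}+(o-2I_k)\Next_1\big](s_{>k}).
\end{equation}
It is a filter by Lemma~\ref{lem:closure}. If $k^*=K$, only the term $k=K$ remains. The parity count in Lemma~\ref{lem:read} applies equally to the residue $1$ modulo $5$. Together with \eqref{eq:levels} and Lemma~\ref{lem:machine}, it gives $I_K=\mathbf C_n(I)$. Now apply Lemma~\ref{lem:read}(b) at the cell $t^*$, with the odd integer $o-2I_K$. The sign of \eqref{eq:address} is that of $2\mathbf C_{n^*}(E)-2\mathbf C_n(I)+o$. The two signs decide whether the counters are equal.
\end{proof}

We can now define the last field. At a cell $t$, let $\ell_t=\phi_{t^*}$ if $t$ is overwritten, and let $\ell_t$ be the reported value of $\ell_{t'}$ otherwise. At types $2$ and $3$, let $\ell=1$. Since $\textsc{call}_b$ occurs with $E=e$ only when $e\in B_b$,
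\begin{equation}\label{eq:sound}
\text{an overwritten cell $t$ has level $n_e$ for some $e$, and }e\in B_{\ell_t}.
\end{equation}
This holds even if the report ``$Z=N$'' that raised the flag was false.

\begin{lemma}[Every solution stores a separator]\label{lem:memory}
In every solution, $\ell$ has a single value $\ell^{(n)}$ on the cells of level $n$. The set $\{e:\ell^{(n_e)}=1\}$ is a separator.
\end{lemma}
\begin{proof}
\emph{Step 1: each level is eventually constant.} We show by induction on $n$ that $\ell$, $\Delta H$, $\Delta Z$ and $\phi$ are constant on all sufficiently late cells of level $n$. Consider times so late that the lower levels are constant. By Lemma~\ref{lem:read}, the reports at level $n$ are then correct. So $\ell_t=\ell_{t'}$ unless $t$ is overwritten. By \eqref{eq:sound}, all overwrites at this level use the same value $b$. Thus $\ell_{t'}=b$ implies $\ell_t=b$, and $\ell$ changes at most once along these cells. The other three fields are functions of $\ell$ and of reports that are constant on these cells.

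Denote the eventual values by a superscript $(n)$. By the definition of $\Delta H$, the sum $\sum_{i<n}\Delta H^{(i)}$ equals $\ind{\ell^{(n_j)}=1}$ for $n_j<n\le n_{j+1}$. Therefore, at any $\textsc{call}$ step $n$ of stage $j$,
\begin{equation}\label{eq:Z}
\sum_{i<n}\Delta Z^{(i)}=\sum_{e\le j}2^e\,\ind{\ell^{(n_e)}=1}.
\end{equation}

\emph{Step 2: the eventual values are correct.} Suppose that some $\phi^{(n)}$ is nonzero, and take the least such $n$. Step $n$ is a $\textsc{call}_b$ step with $E=e$, and $N$ equals \eqref{eq:Z} there. By the schedule, $n_e<n$ and $\ell^{(n_e)}=-b$.

Choose a cell $t^*$ of level $n$ so late that all levels up to $n$ are constant from time $t=t^*-5^{n_e}$ on. By \eqref{eq:clock}, $t$ is a cell of level $n_e$ and type $4$. By \eqref{eq:levels}, the times strictly between $t$ and $t^*$ have levels below $n_e$. None of them is flagged, by the minimality of $n$. Hence $t$ is overwritten and $\ell_t=b$, a contradiction.

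So $\phi^{(n)}=0$ for all $n$. Suppose now that $e\in B_b$ and $\ell^{(n_e)}=-b$. A sufficiently late stage then contains a $\textsc{call}_b$ step $n$ with $E=e$ and $N$ equal to \eqref{eq:Z}. This gives $\phi^{(n)}=b$, which is impossible. Thus $e\in B_b$ implies $\ell^{(n_e)}=b$.

\emph{Step 3: the eventual values hold at all cells.} Use induction on $n$ again. If the lower levels are constant throughout, the reports at every cell of level $n$ are correct. Such a cell either copies $\ell_{t'}$ or is overwritten. In the second case $\ell_t=\ell^{(n)}$, by \eqref{eq:sound} and Step~2. Working backward from a late cell gives $\ell_t=\ell^{(n)}$ at every cell of level $n$. The other three fields are then constant at this level too.
\end{proof}

\begin{theorem}[Uncomputability of all time-consistent policies]\label{thm:main}
For all rational $\alpha\in(0,1)$ and $\beta>0$, there is a finite MDP $\mathcal M^*$, with rational transition probabilities and rewards in $\{-1,0,1\}$, that has the following properties. Time-consistent policies exist. Each of them is deterministic and, used as an oracle, computes a separator. In particular, none of them is computable.
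\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:real} to the sign system formed by the tests for the clock, the staged counter machine and the memory. Existence follows from Lemma~\ref{lem:exist}. Any time-consistent policy is deterministic and gives a solution. Fix a time $\bar t$ after its exceptional time, or $\bar t=0$ if there is none. Given $e$, run the counter machine to find $n_e$. Use Lemma~\ref{lem:clock} to locate a cell of level $n_e$ after $\bar t$, and read $\ell$ there. By Lemma~\ref{lem:memory}, this procedure decides membership in a separator.
\end{proof}

\begin{remark}[Sharpness]
In any finite MDP with rational data, a violation of time consistency by a deterministic policy can be detected from finitely many rules. The deterministic time-consistent policies thus form a nonempty effectively closed subset of $D^{\mathbb N}$. Every separator computes a member of every such set \citep{Jockusch1972}. Hence any time-consistent policy of $\mathcal M^*$ computes one for every other finite MDP with rational data. In this sense no instance is harder than $\mathcal M^*$.
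\end{remark}

\begin{remark}[Variance of the total reward]
In the MDPs built from Lemma~\ref{lem:action}, replace discounting by termination with probability $1-\alpha$ and payoff $0$ at each transition. On reaching an absorbing state, pay its reward once and terminate. At the nonabsorbing states, the first two moments of the total reward satisfy the same recursions as $v_t$ and $w_t$. Theorems~\ref{thm:first} and~\ref{thm:main}, and the lower bound below, therefore hold also for the classical mean-variance criterion of the total reward.
\end{remark}

\subsection{Approximate time consistency}

The construction above uses exact cancellation. A positive tolerance restores computability, but the problem remains hard.

\begin{theorem}[Complexity of approximate time consistency]\label{thm:approx}
Consider MDPs with rewards in $[-1,1]$.
\begin{enumerate}
\item[(a)] For every rational $\epsilon>0$, there is a periodic deterministic $\epsilon$-time-consistent policy. Its rule $d_t$ can be computed in space polynomial in the binary lengths of $\mathcal M$, $\beta$, $\epsilon$ and $t$.
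\item[(b)] For all rational $\alpha\in(0,1)$ and $\beta>0$, there is a constant $\epsilon>0$ for which the following task is PSPACE-hard. Given an MDP and a state $x$, return a most probable action of $d_0(x)$ for some $\epsilon$-time-consistent policy.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\iota\le1$ be the largest power of two not exceeding $\epsilon(1-\alpha)/(2+6\beta)$. Consider the grid of mesh $\iota$ in $[-1,1]^S\times[0,1]^S$. Define a map $\mathcal T$ on this grid as follows. Use the given point as the continuation moments in \eqref{eq:moments}, choose at each state the first action that maximizes $\Phi$, and round the resulting moments to the grid.

The grid is finite, so there is a periodic sequence with $\mathbf z_t=\mathcal T(\mathbf z_{t+1})$ for all $t$. Let $d_t$ be the rule chosen at $\mathbf z_{t+1}$. The true moments of this policy differ from $\mathbf z_t$ by at most $\iota/(1-\alpha)$. Since $\Phi$ is $(1+3\beta)$-Lipschitz in the maximum norm on $[-1,1]\times[0,1]$, no deviation gains more than $\epsilon$. A grid point has polynomially many bits. Iterating $\mathcal T$ with a counter therefore finds a point on a cycle, the cycle length, and any required point of the cycle in polynomial space.

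(b) Fix a language in PSPACE and an input. Choose a polynomial bound $m$ such that the deciding machine halts within $2^m-1$ steps. Define a Boolean map $f$ on an $m$-bit counter, a machine configuration and an answer bit. Normally $f$ increments the counter and advances the machine, leaving halted configurations unchanged. When the counter wraps around, $f$ records in the answer bit whether the configuration is accepting, and resets the machine to its initial configuration. From any starting point, the answer bit is correct after $2^{m+1}$ iterations and stays correct.

Compute $f$ by a layered circuit of polynomial size and depth $h$, with two-input OR and NOR gates. Repeated inputs are allowed, so copying and negation are available. Feed the last layer into the first.

For each gate $y$, introduce states $y^+$ and $y^-$. At $y^\pm$, action $0$ has shift $0$ and action $1$ has shift $\pm\kappa$. Call action $0$ of an OR gate, and action $1$ of a NOR gate, \emph{linked}. If the inputs of $y$ are $y_1$ and $y_2$, give the linked action weight $\theta$ on each of $y_1^\mp$ and $y_2^\mp$, and bonus $\theta\kappa^2/2$. The other action has score $0$. Put $\epsilon=\theta^2$. All constants below depend only on $\alpha$ and $\beta$.

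In an $\epsilon$-time-consistent policy, \eqref{eq:mix} shows that one action $\bar a_t(y^\pm)\in\{0,1\}$ has probability $1-O(\theta^2)$. Hence
\[
v_t(y^\pm)=\pm\kappa\,\bar a_t(y^\pm)+O(\theta),\qquad
g_t(y^\pm)=-\kappa^2\,\bar a_t(y^\pm)+O(\theta).
\]
Let $k=\bar a_{t+1}(y_1^\mp)+\bar a_{t+1}(y_2^\mp)$. By \eqref{eq:action}, the linked action has score $\theta\kappa^2(\frac12-k)+O(\theta^2)$ at an OR gate, and $\theta\kappa^2(\frac12-3k)+O(\theta^2)$ at a NOR gate. The action $\bar a_t$ is within $O(\theta^2)$ of the best score. For a small constant $\theta$, it is therefore the linked action exactly when $k=0$.

So $\bar a_t(y^\pm)$ is the value of the gate on the inputs $\bar a_{t+1}(y_1^\mp)$ and $\bar a_{t+1}(y_2^\mp)$. Read the $+$ states at even epochs and the $-$ states at odd epochs. The values $\mathbf u_t$ of the last layer then satisfy $\mathbf u_t=f(\mathbf u_{t+h})$. Hence $\mathbf u_0=f^j(\mathbf u_{jh})$ for every $j$, and the answer bit at epoch $0$ is correct.
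\end{proof}

\section{Numerical example}

The constructions rest on one effect. Two continuations can be almost equally attractive at a state and yet differ for its predecessor, because their means differ. A small example shows how this forces dependence on time.

Let $\alpha=1/2$ and $\beta=1$. An investor can hold (H) or sell (S) an asset in each of two states. Holding at $x$ pays $3$ and leads to $y$. Holding at $y$ pays $7$ and leads to $x$. Selling at $x$ pays $0.9$ now and at every later epoch. Selling at $y$ pays $1$ now and $5$ at every later epoch. Table~\ref{tab:example} lists the exact values of the relevant plans.

\begin{table}[h]
\centering
\begin{tabular}{llrrr}
\hline
State & Plan & Mean & Variance & $\xi$\\
\hline
$x$ & S & $0.9$ & $0$ & $0.9$\\
$x$ & HS & $3$ & $2$ & $1$\\
$x$ & HHHS & $4$ & $3.5$ & $0.5$\\
$x$ & HHH$\cdots$ & $13/3$ & $32/9$ & $7/9$\\
$y$ & S & $3$ & $4$ & $-1$\\
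$y$ & HS & $3.95$ & $9.3025$ & $-5.3525$\\
$y$ & HHS & $5$ & $5$ & $0$\\
\hline
\end{tabular}
\caption{Discounted means, variances and mean-variance values.}\label{tab:example}
\end{table}

At both states, holding always has a larger mean than selling, so \eqref{eq:mix} excludes randomization. Follow the alternating states through time. A time-consistent policy cannot hold forever from some epoch on, since $7/9<0.9$. So it prescribes a sale at arbitrarily late epochs.

Now work backward from a sale at $y$. One epoch earlier the investor holds at $x$, since $1>0.9$. Before that she holds at $y$, since $0>-1$. Before that she sells at $x$, since $0.9>0.5$. A sale at $x$ is in turn preceded by a sale at $y$, since $-1>-5.3525$. Every time-consistent policy therefore has period four. The clock of Lemma~\ref{lem:clock} forces a pattern of this kind at infinitely many scales.

\section{Summary and outlook}

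We have shown that time consistency cannot, in general, be restored algorithmically to the discounted mean-variance criterion. Time-consistent Markov policies always exist, but a finite MDP can force each of them to encode an uncomputable set. This happens for every rational discount factor and for arbitrarily small risk aversion. With a small fixed tolerance, the problem is solvable in polynomial space and is PSPACE-hard. The step from the single pseudo mean of \cite{Ma2022} to one pseudo mean per state and epoch thus leads from a finite optimization problem to an unsolvable one.

Two questions remain. Our theorems concern Markov policies, and we do not know whether a computable equilibrium always exists when decisions may depend on the whole history. We also do not know whether a random perturbation of the data almost surely yields a periodic time-consistent policy.

\begin{thebibliography}{99}

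\bibitem[Basak and Chabakauri(2010)]{Basak2010}
Basak, S., Chabakauri, G., 2010. Dynamic mean-variance asset allocation. Review of Financial Studies 23, 2970--3016.

\bibitem[Bayraktar and Han(2023)]{BayraktarHan2023}
Bayraktar, E., Han, B., 2023. Existence of Markov equilibrium control in discrete time. arXiv:2308.07227.

\bibitem[Bayraktar et~al.(2019)]{Bayraktar2019}
Bayraktar, E., Zhang, J., Zhou, Z., 2019. Time consistent stopping for the mean-standard deviation problem---the discrete time case. SIAM Journal on Financial Mathematics 10. arXiv:1802.08358.

\bibitem[Bisi et~al.(2020)]{Bisi2020}
Bisi, L., Sabbioni, L., Vittori, E., Papini, M., Restelli, M., 2020. Risk-averse trust region optimization for reward-volatility reduction. Proceedings of IJCAI.

\bibitem[Bj\"ork and Murgoci(2014)]{Bjork2014}
Bj\"ork, T., Murgoci, A., 2014. A theory of Markovian time-inconsistent stochastic control in discrete time. Finance and Stochastics 18, 545--592.

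\bibitem[Blondel et~al.(2001)]{Blondel2001}
Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H., Tsitsiklis, J.N., 2001. Deciding stability and mortality of piecewise affine dynamical systems. Theoretical Computer Science 255, 687--696.

\bibitem[Filar et~al.(1989)]{Filar1989}
Filar, J.A., Kallenberg, L.C.M., Lee, H.-M., 1989. Variance-penalized Markov decision processes. Mathematics of Operations Research 14, 147--161.

\bibitem[Fink(1964)]{Fink1964}
Fink, A.M., 1964. Equilibrium in a stochastic $n$-person game. Journal of Science of the Hiroshima University, Series A-I 28, 89--93.

\bibitem[Gan et~al.(2023)]{Gan2023}
Gan, J., Hennes, A., Majumdar, R., Mandal, D., Radanovic, G., 2023. Markov decision processes with time-varying geometric discounting. arXiv:2307.10491.

\bibitem[Hanf(1974)]{Hanf1974}
Hanf, W., 1974. Nonrecursive tilings of the plane. I. Journal of Symbolic Logic 39, 283--285.

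\bibitem[Hooper(1966)]{Hooper1966}
Hooper, P.K., 1966. The undecidability of the Turing machine immortality problem. Journal of Symbolic Logic 31, 219--234.

\bibitem[Jacobs and Keane(1969)]{Jacobs1969}
Jacobs, K., Keane, M., 1969. 0-1-sequences of Toeplitz type. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 13, 123--131.

\bibitem[Jeandel(2012)]{Jeandel2012}
Jeandel, E., 2012. On immortal configurations in Turing machines. Proceedings of Computability in Europe.

\bibitem[Jockusch and Soare(1972)]{Jockusch1972}
Jockusch, C.G., Soare, R.I., 1972. $\Pi^0_1$ classes and degrees of theories. Transactions of the American Mathematical Society 173, 33--56.

\bibitem[Ma et~al.(2022)]{Ma2022}
Ma, S., Ma, X., Xia, L., 2022. A unified algorithm framework for mean-variance optimization in discounted Markov decision processes. arXiv:2201.05737.

\bibitem[Markowitz(1952)]{Markowitz1952}
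Markowitz, H., 1952. Portfolio selection. Journal of Finance 7, 77--91.

\bibitem[Minsky(1967)]{Minsky1967}
Minsky, M.L., 1967. Computation: Finite and Infinite Machines. Prentice-Hall.

\bibitem[Myers(1974)]{Myers1974}
Myers, D., 1974. Nonrecursive tilings of the plane. II. Journal of Symbolic Logic 39, 286--294.

\bibitem[Paz(1971)]{Paz1971}
Paz, A., 1971. Introduction to Probabilistic Automata. Academic Press.

\bibitem[Strotz(1955)]{Strotz1955}
Strotz, R.H., 1955. Myopia and inconsistency in dynamic utility maximization. Review of Economic Studies 23, 165--180.

\bibitem[Xia and Ma(2023)]{XiaMa2023}
Xia, L., Ma, S., 2023. Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

\end{thebibliography}
\end{document}
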